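\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Isospectral Diagonal Patterns in Random Circulant Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kolo\u{g}lu, Kopp and Miller, and later Van Peski, found limiting spectral distributions for symmetric random matrices whose wrapped diagonals follow a periodic pattern. We ask how much of the pattern these distributions remember. We allow aperiodic patterns under a Fourier regularity condition, which holds for Sturmian words, the Thue--Morse word, the Liouville function and almost every sample of a stationary ergodic process. Along suitable matrix sizes the limit exists and depends only on the Bragg amplitudes of the pattern. We then prove a converse. Provided some prime is coprime to the periodic parts of two patterns, they give the same limit for all link functions of period coprime to those parts if and only if their matrices of Bragg amplitudes agree up to a permutation and phases. In the absence of a periodic part, the spectra therefore determine exactly a compact abelian group and a function on it, up to affine isomorphism. The same holds for patterns of prime period, but it fails for period nine.
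\end{abstract}

\maketitle

\section{Introduction}

Forcing entries of a large symmetric random matrix to coincide can change its limiting spectral distribution. Independent entries give the semicircle, circulant matrices give the Gaussian, and Toeplitz matrices give a third law \cite{BDJ,HM}. Such coincidences are commonly recorded by a \emph{link function} \cite{BS}, and most work in the area goes from the link function to the limit. We are interested in the opposite direction, for ensembles of which the following is the basic example.

\begin{defi}\label{def:basic}
A \textbf{pattern} is a sequence $w=(w_0,w_1,\ldots)$ in a finite alphabet $\cA$. The $N\times N$ \textbf{$w$-patterned circulant ensemble} is the symmetric matrix with
\[
a_{i,i+t}=a_{i+t,i}=X_{t,w_i}\qquad(0\le i<N,\ 0\le t<N/2),
\]
where indices are taken modulo $N$ and the $X_{t,a}$ are iid with mean $0$ and variance $1$. For $t=N/2$ the same rule is used with $i<N/2$.
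\end{defi}

Kolo\u{g}lu, Kopp and Miller \cite{KKM} studied this ensemble for periodic $w$. If a period consists of $k$ different letters, the limit is the eigenvalue distribution of the $k\times k$ GUE. If letters repeat, the fourth moment depends only on their frequencies, but the sixth moment distinguishes $abab\cdots$ from $aabb\cdots$ \cite[Theorem 1.5]{KKM}. Van Peski \cite{VP} treated link functions which are periodic in both indices, and described each limit through a finite Gaussian `companion' ensemble.

So the spectrum sees something of the order of the letters. What exactly does it see? The question makes sense for aperiodic patterns too, and there it is not clear what to expect. The Thue--Morse word, for instance, looks nothing like a sequence of coin tosses, and one may ask whether any link function can tell the two apart.

In this paper we answer these questions for the class of \emph{regular} patterns of Definition \ref{def:regular}. Such a pattern has a vector $c(\theta)$ of Fourier amplitudes at each frequency $\theta$, and the frequencies with $c(\theta)\ne0$, its Bragg peaks, generate a countable group $\Gamma$. Theorem \ref{thm:limit} shows that along suitable sizes $N$ the limiting distribution exists and is a function of $c$. Theorem \ref{thm:sixth} shows that a regular pattern has the same limits as an iid pattern precisely when it has no nonzero Bragg peak, and that one sixth moment decides this. In particular no link function separates Thue--Morse from coin tossing.

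The main result is Theorem \ref{thm:main}. Subject to a coprimality condition on the periods involved, it says that the limiting distributions determine the matrix $(c(\gamma-\delta))_{\gamma,\delta\in\Gamma}$ up to a permutation and phases, and determine nothing else. Theorem \ref{thm:rigid} makes this geometric when $\Gamma$ is torsion-free or of prime order. For example, if $w$ codes an ergodic rotation of a torus by a Jordan measurable partition with no translation symmetry, then the spectra recover the dimension and the partition up to an affine automorphism, but not the rotation. On the other hand, the periodic patterns $aabbabcab$ and $aabcabbab$ are not affinely related and yet are isospectral.

We now describe the closest earlier work. Our matrices are built from random circulants and diagonal projections. Tulino, Caire, Shamai and Verd\'u \cite{TCSV} proved asymptotic freeness of a random diagonal matrix and the Fourier conjugate of another, under independence and mixing hypotheses; see also \cite{AF}. The case $\Gamma=\{0\}$ of Theorem \ref{thm:limit} is a deterministic relative of their result. Sen and Vir\'ag \cite{SV} studied Toeplitz matrices as circulants compressed to an interval. Recently Bose and Vishwakarma \cite{BV} proved joint convergence of random circulants with the particular matrix $\operatorname{diag}(e^{\mathrm{i}\theta j/N})$, and noted the difficulty of general deterministic matrices. An inverse problem for a different model, random matrices supported on a Young diagram, is considered in \cite{Shape}. We know of no earlier classification of isospectral patterns.

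Several tools are borrowed. Our limit object, a function on a compact abelian group, is that of Szegedy \cite{Sz}, and Lemma \ref{lem:complexity} shows that the linear forms in the trace formula have complexity at most one in the sense of Green and Tao \cite{GT}. Recovering a structure from its graph sums goes back to Lov\'asz \cite{Lo}. For periodic patterns, the equivalence relation in Theorem \ref{thm:main} is a version of projective unitary equivalence of harmonic frames \cite{CW,MW}. Theorem \ref{thm:rigid} uses the rigidity of abelian Cayley graphs \cite{Loh}, and its counterexample is in the spirit of the isomorphic circulant graphs of \cite{ET}.

\section{Preliminaries and main theorems}

Matrix entries are indexed from $0$, and $e(\theta)=e^{2\pi\mathrm{i}\theta}$. For a symmetric $N\times N$ matrix $M$ with eigenvalues $\lambda_i$ we put $\nu_M=\frac1N\sum_i\delta_{\lambda_i/\sqrt N}$. The $n$th moment of a measure $\mu$ is $\mu^{(n)}$. Compact groups carry their Haar probability measure, and $|\cdot|$ is the Euclidean norm.

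\begin{defi}\label{def:link}
A \textbf{$k$-link function} is a map $F$ from $(\cA\times\Z/k\Z)^2$ to a finite set $S$. The \textbf{refinement} of a pattern $w$ is the pattern $\tilde w_i=(w_i,\,i\bmod k)$. Fix one infinite array $(X_{t,s})_{t\ge0,s\in S}$ of iid real random variables with mean $0$ and variance $1$. For $k\mid N$, the ensemble $M_{w,F,N}$ has entries
\[
a_{i,j}=a_{j,i}=X_{t,F(\tilde w_i,\tilde w_j)}
\]
whenever $j-i\equiv t\pmod N$ and either $0\le t<N/2$, or $t=N/2$ and $i<j$.
\end{defi}

\begin{exa}
Definition \ref{def:basic} is the case $k=1$ and $F=F_0$, where $F_0(a,b)=a$. The ensembles of \cite{VP} arise from a one-letter alphabet. There a function $f$ on $(\Z/k\Z)^2$ is imposed on each wrapped diagonal and on its transpose. Call two pairs of residues with the same difference related if $f$ agrees on them or on their transposes, and let $F$ be the quotient map of the equivalence relation so generated. The two ensembles then agree except possibly on the diagonal $t=N/2$, which will be negligible.
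\end{exa}

\begin{defi}\label{def:regular}
For a bounded sequence $g$, let
\[
\|g\|_*=\limsup_{N\to\infty}\ \sup_{\theta}\Big|\frac1N\sum_{n<N}g(n)e(-n\theta)\Big|.
\]
A pattern $w$ is \textbf{regular} if each sequence $\one[w_n=a]$ is a limit in this seminorm of trigonometric polynomials $\sum_j\beta_je(n\theta_j)$. The \textbf{amplitudes}
\[
c_a(\theta)=\lim_{N\to\infty}\frac1N\sum_{n<N}\one[w_n=a]\,e(-n\theta),\qquad c(\theta)=(c_a(\theta))_{a\in\cA},
\]
then exist for all $\theta\in\R/\Z$. The set of \textbf{Bragg peaks} is $B=\{\theta:c(\theta)\neq0\}$, and $\Gamma$ is the group generated by $B$.
\end{defi}

From the definition and Bessel's inequality,
\begin{equation}\label{eq:basic}
c(-\theta)=\overline{c(\theta)},\qquad \sum_ac_a(\theta)=\one[\theta=0],\qquad \sum_\theta|c(\theta)|^2\le1 .
\end{equation}
So $\Gamma$ is countable. Let $G$ be the compact dual of the discrete group $\Gamma$, with characters $\chi_\gamma$, and let $z\in G$ be the point with $\chi_\gamma(z)=e(\gamma)$. The \textbf{profile} of $w$ is $\pi=(\pi_a)_{a\in\cA}$, where $\pi_a=\sum_\gamma c_a(\gamma)\chi_\gamma\in L^2(G)$.

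\begin{lemma}\label{lem:profile}
Let $w$ be regular. Then $\pi(x)$ is a probability vector for almost every $x$. There are trigonometric polynomials $P_{a,r}$ on $G$ with $0\le P_{a,r}\le1$ and $|\hat P_{a,r}|\le|c_a|$ such that, as $r\to\infty$,
\[
\|P_{a,r}-\pi_a\|_{L^2}\to0\qquad\text{and}\qquad\|\one[w_n=a]-P_{a,r}(nz)\|_*\to0.
\]
\end{lemma}

\begin{proof}
Take F\o lner sets $\Phi_r\subset\Gamma$ and the Fej\'er kernels $\kappa_r=|\Phi_r|^{-1}|\sum_{\gamma\in\Phi_r}\chi_\gamma|^2$. Then $0\le\hat\kappa_r\le1$, $\hat\kappa_r(0)=1$ and $\hat\kappa_r\to1$ pointwise. Put $P_{a,r}=\pi_a*\kappa_r$. Comparing Fourier coefficients gives
\[
P_{a,r}(x)=\lim_{N\to\infty}\frac1N\sum_{n<N}\one[w_n=a]\,\kappa_r(x-nz)\ge0,
\]
and $\sum_aP_{a,r}=1$ by \eqref{eq:basic}. This yields every claim except the last. For a trigonometric polynomial $g$, the seminorm $\|g\|_*$ is the supremum of the moduli of its amplitudes, and by continuity the same holds for limits of such polynomials. So the last seminorm equals $\sup_\gamma|c_a(\gamma)|(1-\hat\kappa_r(\gamma))$, which tends to $0$.
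\end{proof}

\begin{exa}\label{ex:regular}
The following patterns are regular.
\begin{enumerate}
\item A pattern of least period $q$. Here $G=\Z/q\Z$ and $\pi_a(n)=\one[w_n=a]$.
\item A \textbf{rotation coding}. Let $1,\alpha_1,\ldots,\alpha_d$ be rationally independent, and let $(\Omega_a)$ be a partition of $(\R/\Z)^d$ into Jordan measurable sets. Assume that no nonzero translation preserves every $\Omega_a$ up to null sets. Put $w_n=a$ when $n\alpha\in\Omega_a$. By Weyl's theorem $w$ is regular, with $G=(\R/\Z)^d$ and $\pi_a=\one_{\Omega_a}$. Sturmian words are of this form.
\item The Thue--Morse word and the Liouville function, by the uniform exponential sum bounds of \cite{Ge} and \cite{Da}. Here $\Gamma=\{0\}$.
\item Almost every sample of a stationary ergodic process. Indeed, a function orthogonal to the Kronecker factor has seminorm zero along almost every orbit, by Bourgain's uniform Wiener--Wintner theorem \cite{Bo}. The remaining part is approximated by finite sums of eigenfunctions, using the ergodic theorem.
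\end{enumerate}
\end{exa}

The seminorm is unchanged by multiplication by $e(n\theta)$, so the refinement of a regular pattern is regular. Its amplitudes are
\[
\tilde c_{(a,r)}(\theta)=\frac1k\sum_{j=0}^{k-1}e(-jr/k)\,c_a(\theta-j/k),
\]
so its Bragg peaks lie in $\Gamma+\frac1k\Z/\Z$. We call $k$ \textbf{coprime to $w$} if $\Gamma\cap\frac1k\Z/\Z=\{0\}$. In that case the formula shows that $\tilde w$ has compact group $G\times\Z/k\Z$ and profile
\begin{equation}\label{eq:product}
\tilde\pi_{(a,r)}(x,r')=\pi_a(x)\one[r=r'].
\end{equation}

In the periodic theory the period must divide $N$. The next definition is the analogue of this requirement.

\begin{defi}
An increasing sequence of multiples $N$ of $k$ is \textbf{admissible} for $w$ if $N\gamma\to0$ in $\R/\Z$ for every $\gamma\in\Gamma$.
\end{defi}

Admissible sequences exist by Dirichlet's approximation theorem. If $\Gamma=\{0\}$, the sequence of all multiples of $k$ is admissible.

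\begin{defi}\label{def:walk}
A \textbf{pairing} $\sigma$ is a partition of the \textbf{steps} $1,\ldots,2m$ into \textbf{chords} $\{l_j<l_j'\}$, $1\le j\le m$. Its \textbf{vertices} $v_0,\ldots,v_{2m}\in\{0,1\}^m$ are given by $(v_n)_j=\one[l_j\le n<l'_j]$. Thus $v_{2m}=v_0=0$, and we read all indices modulo $2m$. We write $V$ for the set of vertices, and call $\sigma$ \textbf{self-avoiding} if $|V|=2m$.

Given a regular pattern, choose $x,y_1,\ldots,y_m$ independently from $G$. Conditionally on these, give each $v\in V$ an independent letter with law $\pi(x+v\cdot y)$. The \textbf{random word} $W^\sigma=(W_n)$ lists the letters at the vertices $v_n$.
\end{defi}

For $n<n'$, we have $v_n=v_{n'}$ exactly when the steps $n+1,\ldots,n'$ form a union of chords. The positions $x_n=x+v_n\cdot y$ are Haar distributed on the subgroup of $G^{2m}$ where $x_l-x_{l-1}=-(x_{l'}-x_{l'-1})$ for every chord $\{l,l'\}$. Hence rotating or reflecting $\sigma$ just rotates or reflects $W^\sigma$ in law.

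For an ordered pair $b$, let $\bar b$ be the reversed pair. Given a link function $F$, put
\[
K_F(b,b')=\tfrac12\one[F(b)=F(\bar b')]+\tfrac12\one[F(\bar b)=F(b')].
\]

\begin{theorem}\label{thm:limit}
Let $w$ be regular and let $F$ be a $k$-link function. Along any admissible sequence, $\nu_{M_{w,F,N}}$ converges weakly almost surely to a symmetric probability measure $\mu_{w,F}$. This measure is determined by its moments
\begin{equation}\label{eq:moments}
\mu_{w,F}^{(2m)}=\sum_\sigma\E\prod_{\{l,l'\}\in\sigma}K_F(b_l,b_{l'}),\qquad b_l=(W_{l-1},W_l),
\end{equation}
where $\sigma$ runs over pairings of $2m$ steps and $W=W^\sigma$ is the random word of $\tilde w$.
\end{theorem}

\begin{theorem}\label{thm:sixth}
Let $w$ be regular, with letter frequencies $f_a=c_a(0)$, and put $s_j=\sum_af_a^j$. Then $\mu_{w,F_0}^{(4)}=2+s_3$ and
\begin{equation}\label{eq:sixth}
\mu_{w,F_0}^{(6)}=5+\frac{25}4s_3+\frac34s_2^2+\frac34\sum_{\gamma\in\Gamma}\sum_{a\in\cA}|c_a(\gamma)|^2\Big(3f_a|c(\gamma)|^2+|c_a(\gamma)|^2\Big).
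\end{equation}
For almost every iid pattern $w^\circ$ with the same frequencies, the following are equivalent:
\begin{enumerate}
\item $\mu_{w,F}=\mu_{w^\circ,F}$ for every $k$ and every $k$-link function $F$;
\item $\mu^{(6)}_{w,F_0}=\mu^{(6)}_{w^\circ,F_0}$;
\item $w$ has no nonzero Bragg peak.
\end{enumerate}
\end{theorem}

For two equally frequent letters, \eqref{eq:sixth} reads $\frac{57}8+6\sum_{\gamma\ne0}|c_a(\gamma)|^4$. This is $\frac{15}2$ for $abab\cdots$, $\frac{117}{16}$ for $aabb\cdots$, and $\frac{57}8$ for Thue--Morse.

We now compare two arbitrary regular patterns $w,w'$ on the same alphabet. Objects attached to $w'$ carry a prime.

\begin{defi}\label{def:switch}
The patterns $w,w'$ are \textbf{switching equivalent} if there are a bijection $\phi:\Gamma\to\Gamma'$ and a function $u:\Gamma\to\C$ with $|u|=1$ such that
\begin{equation}\label{eq:switch}
c'(\phi(\gamma)-\phi(\delta))=u(\gamma)\overline{u(\delta)}\,c(\gamma-\delta)\qquad(\gamma,\delta\in\Gamma).
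\end{equation}
They are \textbf{affinely equivalent} if $\phi$ can be taken to be a group isomorphism and $u$ a character. By duality, this means that $\pi'(x)=\pi(\Psi(x)+x_0)$ almost everywhere, for an isomorphism of compact groups $\Psi:G'\to G$ and a point $x_0\in G$.
\end{defi}

In \eqref{eq:switch} we may always translate $\phi$ and rescale $u$ so that $\phi(0)=0$ and $u(0)=1$.

\begin{theorem}\label{thm:main}
Let $w,w'$ be regular patterns on the same alphabet, and suppose that a prime $p$ is coprime to both. The following are equivalent:
\begin{enumerate}
\item $\mu_{w,F}=\mu_{w',F}$ for every $k$ coprime to both patterns and every $k$-link function $F$;
\item the same holds whenever $k$ is a power of $p$;
\item $w$ and $w'$ are switching equivalent.
\end{enumerate}
\end{theorem}

When these conditions hold we call $w$ and $w'$ \textbf{isospectral}. A suitable $p$ exists whenever $\Gamma$ and $\Gamma'$ have finite torsion subgroups, and so for any two patterns from parts (1)--(3) of Example \ref{ex:regular}. If both groups are torsion-free, every $k$ is coprime to both patterns.

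\begin{theorem}\label{thm:rigid}
Let $w,w'$ be switching equivalent regular patterns. If $\Gamma$ is torsion-free or has prime order, then they are affinely equivalent. On the other hand, the patterns of period nine
\[
aabbabcab\cdots\qquad\text{and}\qquad aabcabbab\cdots
\]
are switching equivalent, hence isospectral, but are not affinely equivalent even after a renaming of the letters.
\end{theorem}

\begin{cor}
Two rotation codings as in Example \ref{ex:regular}(2) are isospectral if and only if their tori have the same dimension $d$ and some map $x\mapsto Lx+x_0$ with $L\in GL_d(\Z)$ carries each $\Omega'_a$ onto $\Omega_a$ up to a null set.
\end{cor}

\begin{remark}
Coprimality cannot be dropped from Theorem \ref{thm:main}(1). The patterns $abab\cdots$ and $baba\cdots$ are affinely equivalent, but for $k=2$ their refinements use disjoint sets of letters. A link function can then be constant on the first and injective on the second, which gives the Gaussian and the $2\times2$ GUE law respectively.
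\end{remark}

\begin{exa}\label{ex:three}
Take $\cA=\{\pm1\}$, $k=1$ and $F(a,b)=ab$. In \eqref{eq:moments}, $\sigma$ contributes the probability that $W_{l-1}W_l=W_{l'-1}W_{l'}$ for all its chords. Three patterns with frequencies $(\frac12,\frac12)$ give three familiar laws.

For $w_n=(-1)^n$ this probability is $1$, and the limit is the standard Gaussian.

For $w_n=(-1)^{\lfloor n\alpha\rfloor}$ with $\alpha$ irrational, take $G=\R/2\Z$, with letter $(-1)^{\lfloor x\rfloor}$ at $x$. The condition says that the fractional part of the position changes by opposite amounts in the two steps of each chord. Its probability is the volume of $\{(x,y)\in\R^{m+1}:x+v\cdot y\in[0,1)\text{ for all }v\in V\}$. This is the moment formula of \cite{BDJ}, so the limit is the Toeplitz law.

For Thue--Morse or Liouville, the vertices carry independent signs. Writing $K_F=\frac12(1+W_{l-1}W_lW_{l'-1}W_{l'})$, we get $2^{-m}$ times the number of sets of chords whose steps meet every vertex an even number of times. The components of the crossing graph of $\sigma$ form a noncrossing partition, so the steps form a cactus with one cycle for each component. The count is therefore $2^{\#\text{components}}$. Since the free cumulants of the Gaussian count connected pairings \cite{Le}, the limit is the free convolution of two Gaussians of variance $\frac12$.
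\end{exa}

\begin{remark}
Some condition on $N$ is needed in Theorem \ref{thm:limit}. For $w_n=(-1)^n$ and $F(a,b)=ab$, the matrix $M_{w,F,N}$ is exactly the symmetric circulant ensemble when $N$ is even, and exactly the symmetric Toeplitz ensemble when $N$ is odd.
\end{remark}

\section{Proof of Theorem \ref{thm:limit}}

A sequence which is admissible for $w$ is admissible for $\tilde w$. We therefore replace $w$ by $\tilde w$ and assume $k=1$. All limits in $N$ are taken along the admissible sequence.

Suppose that $M$ and $M'$ are built from two arrays $X$ and $X'$, and that $g$ is $1$-Lipschitz. The Hoffman--Wielandt inequality gives
\begin{equation}\label{eq:HW}
\Big|\int g\,d\nu_M-\int g\,d\nu_{M'}\Big|^2\le\frac1{N^2}\Tr(M-M')^2\le\frac2N\sum_{t\le N/2}\sum_{s\in S}|X_{t,s}-X'_{t,s}|^2 .
\end{equation}
Let $X'_{t,s}$ be a truncation of $X_{t,s}$, recentered and rescaled to variance $1$. By the strong law, the right side converges almost surely to $|S|\,\E|X_{0,s}-X'_{0,s}|^2$, which can be made arbitrarily small. So we may assume that the entries are bounded. By \eqref{eq:HW} again, we may replace the diagonals $t=0$ and $t=N/2$ by zero. Call the resulting matrix $M$.

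Let $H_+\subset\Z/N\Z$ be the set of residues of $0<t<N/2$, and let $H_-=-H_+$. We regard $w$ as a function on $\Z/N\Z$ through the representatives $0,\ldots,N-1$. The symbol $\E_{i,t}$ denotes the average over $i\in\Z/N\Z$ and $t\in(\Z/N\Z)^m$. The first lemma is the usual reduction to pairings, as in \cite{KKM,VP}.

\begin{lemma}\label{lem:pairs}
The expected odd moments of $\nu_M$ tend to $0$, and
\[
\E\nu_M^{(2m)}=\sum_\sigma\E_{i,t}\prod_{j=1}^m\Big(\one_{H_+}(t_j)\one[F(b_{l_j})=F(\bar b_{l'_j})]+\one_{H_-}(t_j)\one[F(\bar b_{l_j})=F(b_{l'_j})]\Big)+o(1),
\]
where now $b_l=(w_{i+v_{l-1}\cdot t},\,w_{i+v_l\cdot t})$.
\end{lemma}

\begin{proof}
We have $\E\nu_M^{(n)}=N^{-1-n/2}\sum\E[a_{i_0,i_1}\cdots a_{i_{n-1},i_0}]$. Group the steps according to the value of $\pm(i_l-i_{l-1})$. Entries in different groups are independent and centered, so a term vanishes if some group is a singleton. Terms with fewer than $n/2$ groups contribute $O(N^{-1/2})$ in total. This leaves $n=2m$ and groups which form a pairing.

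Suppose that in some chords the two differences are equal rather than opposite. All the differences sum to zero, so twice the sum of these repeated differences is $0$ modulo $N$. There are only $O(N^m)$ such terms. In every other term, $i_l=i+v_l\cdot t$ with $t_j=i_{l_j}-i_{l_j-1}$, and the expectation is the displayed product. Finally, allowing $t_j=\pm t_{j'}$ for $j\neq j'$ changes the average by $O(1/N)$.
\end{proof}

These averages run over subsets of an $m$-dimensional cube. The full cube defines the $m$th Gowers norm, which Fourier coefficients do not control for $m\ge3$. The key point is that the subsets which come from pairings are always controlled by them.

\begin{lemma}\label{lem:complexity}
Let $\sigma$ be a pairing, and let $g_v$ for $v\in V$ and $\psi_1,\ldots,\psi_m$ be functions on $\Z/N\Z$ bounded by $1$. For every $v^*\in V$,
\[
\Big|\E_{i,t}\prod_j\psi_j(t_j)\prod_{v\in V}g_v(i+v\cdot t)\Big|\le\max_{\xi\in\Z/N\Z}\Big|\frac1N\sum_ng_{v^*}(n)e(-n\xi/N)\Big| .
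\]
\end{lemma}

\begin{proof}
Write $v^*=v_{n^*}$, and cut the cycle $\Z/2m\Z$ at $n^*$ to get a linear order. Each set $I_j=\{n:(v_n)_j\neq v^*_j\}$ is an arc avoiding $n^*$, hence an interval. The union of these intervals is $\{n:v_n\ne v^*\}$. Choose a minimal subfamily with the same union, and list it by left endpoint. By minimality the right endpoints increase too. Two members which are not consecutive in the list are disjoint, since otherwise they would cover a member between them.

Let $J_1$ and $J_2$ be the sets of indices $j$ in odd and in even places of the list, and put
\[
d_r(v)=\#\{j\in J_r:v_j\ne v_j^*\}\qquad(r=1,2).
\]
We have shown that $d_r(v)\in\{0,1\}$ for all $v\in V$, and that $d_1(v)+d_2(v)\ge1$ unless $v=v^*$.

Put $i^*=i+v^*\cdot t$ and $\eta_j=1-2v_j^*$, so that $i+v\cdot t=i^*+\sum_{j:v_j\ne v_j^*}\eta_jt_j$. For $u_1,u_2\in\Z/N\Z$, make the measure-preserving substitution
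\[
i^*\mapsto i^*+u_1+u_2,\qquad t_j\mapsto t_j-\eta_ju_r\quad(j\in J_r,\ r=1,2).
\]
It shifts the argument of $g_v$ by $(1-d_1(v))u_1+(1-d_2(v))u_2$. Thus every factor other than $g_{v^*}$ depends on at most one of $u_1,u_2$. For fixed $(i^*,t)$, the average over $u_1,u_2$ has the form
\[
\E_{u_1,u_2}\,g_{v^*}(i^*+u_1+u_2)h_1(u_1)h_2(u_2)=\sum_\xi\hat g_{v^*}(\xi)e(i^*\xi/N)\hat h_1(-\xi)\hat h_2(-\xi)
\]
with $|h_1|,|h_2|\le1$. Cauchy--Schwarz and Parseval finish the proof.
\end{proof}

\begin{lemma}\label{lem:count}
For any pairing, any signs $\varepsilon_1,\ldots,\varepsilon_m$ and any letters $(a_v)_{v\in V}$,
\[
\E_{i,t}\prod_j\one_{H_{\varepsilon_j}}(t_j)\prod_{v\in V}\one[w_{i+v\cdot t}=a_v]\longrightarrow2^{-m}\int_{G^{m+1}}\prod_{v\in V}\pi_{a_v}(x+v\cdot y)\,dx\,dy .
\]
\end{lemma}

\begin{proof}
Replace the functions $\one[w_n=a_v]$ by $P_{a_v,r}(nz)$ one at a time. By Lemmas \ref{lem:profile} and \ref{lem:complexity}, the upper limit in $N$ of the error tends to $0$ as $r\to\infty$. The error from replacing $\pi_{a_v}$ by $P_{a_v,r}$ on the right also tends to $0$. By multilinearity it remains to prove the statement with $e(n\gamma_v)$ on the left and $\chi_{\gamma_v}$ on the right, for arbitrary $\gamma_v\in\Gamma$.

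Choose real representatives of the $\gamma_v$. By admissibility there are integers $\xi_v=\xi_v(N)$ with $N\gamma_v-\xi_v\to0$. Hence $e(n\gamma_v)=e(n\xi_v/N)+o(1)$ uniformly for $0\le n<N$. Up to $o(1)$, the left side is
\[
\E_i\,e\Big(\frac iN\sum_v\xi_v\Big)\ \prod_{j=1}^m\E_{t_j}\,\one_{H_{\varepsilon_j}}(t_j)\,e\Big(\frac{t_j}N\sum_{v:v_j=1}\xi_v\Big).
\]
Consider one of these sums of integers $\xi_v$. If the corresponding sum of the $\gamma_v$ is zero in $\R/\Z$, then the sum of the $\xi_v$ is divisible by $N$ for large $N$. Otherwise its quotient by $N$ stays away from the integers, and that factor tends to $0$. So the limit is $2^{-m}$ if $\sum_v\gamma_v=0$ and $\sum_{v:v_j=1}\gamma_v=0$ for all $j$, and is $0$ otherwise. By orthogonality of characters this equals the right side.
\end{proof}

Expand the product in Lemma \ref{lem:pairs} over signs and letters, and apply Lemma \ref{lem:count}. This shows that $\E\nu_M^{(2m)}$ converges to the right side of \eqref{eq:moments}. Since $0\le K_F\le1$, the limit is at most $(2m-1)!!$, so Carleman's condition holds. Hence $\E\nu_M$ converges weakly, and in all moments, to the unique measure $\mu_{w,F}$ with these moments.

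\subsection{Almost-sure convergence}

We use the concentration argument of Guionnet and Zeitouni \cite{GZ}. Let $g_q(x)=\max(x-q,0)$. Since $g_q$ is convex, $\int g_q\,d\nu_M$ is a convex function of the bounded independent variables $X_{t,s}$. By \eqref{eq:HW} it is $\sqrt{2/N}$-Lipschitz. Talagrand's inequality for convex Lipschitz functions \cite{Ta} gives
\[
\P\Big(\Big|\int g_q\,d\nu_M-\E\int g_q\,d\nu_M\Big|>\epsilon\Big)\le Ce^{-N\epsilon^2/C},
\]
where $C$ depends only on the bound for the entries. By Borel--Cantelli, almost surely $\int g_q\,d\nu_M\to\int g_q\,d\mu_{w,F}$ for all rational $q$. These are convex functions of $q$, so their right derivatives $-\nu_M((q,\infty))$ converge wherever the limit is differentiable. This is weak convergence, and Theorem \ref{thm:limit} is proved. \qed

\section{Proof of Theorem \ref{thm:sixth}}

For $F_0$, the chord $\{l,l'\}$ contributes $\frac12\one[W_{l-1}=W_{l'}]+\frac12\one[W_l=W_{l'-1}]$ to \eqref{eq:moments}. We think of it as choosing one of these two equations at random.

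If $l$ and $l'$ are cyclically adjacent, both equations hold, and the chord can be deleted without changing the law of the remaining letters. So noncrossing pairings contribute $1$. For $\{1,3\},\{2,4\}$, each choice equates the letters at three independent positions, which gives $s_3$. This proves the formula for the fourth moment.

Of the fifteen pairings of six steps, five are noncrossing and six reduce to $\{1,3\},\{2,4\}$. For the other four, put
\[
r_a(y)=\int_G\pi_a(x)\pi_a(x+y)\,dx=\sum_\gamma|c_a(\gamma)|^2\chi_\gamma(y),\qquad r=\sum_ar_a .
\]
Then $\int r=s_2$, and by Parseval
\[
Q:=\int r\sum_af_ar_a=\sum_{\gamma,a}f_a|c_a(\gamma)|^2|c(\gamma)|^2,\qquad R:=\int\sum_ar_a^2=\sum_{\gamma,a}|c_a(\gamma)|^4 .
\]

Case 1: the three rotations of $\{1,3\},\{2,5\},\{4,6\}$. Given the increment $y$ of the chord $\{2,5\}$, the pairs $(W_0,W_3)$, $(W_1,W_2)$ and $(W_5,W_4)$ are independent. Each has marginals $(f_a)$ and equals $(a,a)$ with probability $r_a(y)$. The choices are
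\[
W_0=W_3\text{ or }W_1=W_2;\qquad W_1=W_5\text{ or }W_2=W_4;\qquad W_0=W_3\text{ or }W_4=W_5 .
\]
Whatever the middle choice, the four outer choices have probabilities $s_2^2$, $Q$, $Q$ and $R$. So each of these pairings contributes $\frac14(s_2^2+2Q+R)$.

Case 2: the pairing $\{1,4\},\{2,5\},\{3,6\}$. The choices are
\[
W_0=W_4\text{ or }W_1=W_3;\qquad W_2=W_4\text{ or }W_1=W_5;\qquad W_0=W_2\text{ or }W_3=W_5 .
\]
Two of the eight combinations equate the letters at three independent positions and have probability $s_3$. The other six are rotations of the event $W_0=W_2=W_4$, $W_3=W_5$. Here $x_2-x_0=x_3-x_5$, and this difference, $x_0$, $x_4$ and $x_5$ are independent. So the event has probability $Q$, and the pairing contributes $\frac14(s_3+3Q)$.

The total is $5+\frac{25}4s_3+\frac34(s_2^2+3Q+R)$, which is \eqref{eq:sixth}.

An iid process has trivial Kronecker factor, so almost surely $w^\circ$ is regular and its only amplitude is $c(0)$. If (3) holds, then $w$ and $w^\circ$ have the same amplitudes, as do their refinements, and Theorem \ref{thm:limit} gives (1). Clearly (1) implies (2). Each nonzero Bragg peak adds a strictly positive term to \eqref{eq:sixth}, so (2) implies (3). \qed

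\section{Proof of Theorem \ref{thm:main}}

Powers of $p$ are coprime to both patterns, so (1) implies (2). The other implications rest on the integrals
\[
T(\sigma;h)=\int_{G^{m+1}}\prod_{n=0}^{2m-1}h_n(x+v_n\cdot y)\,dx\,dy,\qquad h_n\in L^\infty(G).
\]
If the $h_n$ are trigonometric polynomials, then
\begin{equation}\label{eq:fourier}
T(\sigma;h)=\sum_\zeta\prod_{n=0}^{2m-1}\hat h_n(\zeta_n-\zeta_{n+1}),
\end{equation}
where $\zeta$ runs over the maps from steps to $\Gamma$ which are constant on chords and have $\zeta_0=\zeta_{2m}=0$. To see this, take a frequency $\gamma_n$ from each $h_n$. Integration in $x$ forces $\sum_n\gamma_n=0$, so we can write $\gamma_n=\zeta_n-\zeta_{n+1}$. Integration in $y_j$ then forces $\zeta_{l_j}=\zeta_{l'_j}$.

\begin{lemma}
Condition (3) implies condition (1).
\end{lemma}

\begin{proof}
For each chord $\{l,l'\}$, let $D_l=D_{l'}$ be the operator on $L^2(G)$ which multiplies each $\chi_\gamma$ by a uniform random sign. The signs are independent for different $\gamma$ and different chords. Viewing the $h_n$ as multiplication operators, we have
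\begin{equation}\label{eq:operator}
T(\sigma;h)=\E\,\langle h_0D_1h_1D_2\cdots h_{2m-1}D_{2m}1,\,1\rangle .
\end{equation}
For trigonometric polynomials this is \eqref{eq:fourier}. It extends to bounded $h_n$ by Fej\'er approximation, because uniformly bounded functions which converge in $L^2$ converge strongly as multiplication operators.

Let $(\phi,u)$ satisfy \eqref{eq:switch}, with $\phi(0)=0$ and $u(0)=1$. Define a unitary $U:L^2(G)\to L^2(G')$ by $U\chi_\gamma=u(\gamma)\chi_{\phi(\gamma)}$. Since $\langle\pi_a\chi_\delta,\chi_\gamma\rangle=c_a(\gamma-\delta)$, equation \eqref{eq:switch} says that $U\pi_aU^*=\pi'_a$. Also $U1=1$, and conjugation by $U$ carries the $D_l$ to operators of the same kind. By \eqref{eq:operator}, $T(\sigma;h)$ is the same for both patterns whenever each $h_n$ is $1$ or a coordinate of the profile.

Now let $k$ be coprime to both patterns, and consider the probability that the random word of the refinement equals $((a_n,r_n))_n$. It is zero unless $(a_n,r_n)$ depends only on $v_n$. In that case, by \eqref{eq:product}, it is $T(\sigma;h)$ times a factor depending only on $\sigma$, $k$ and $(r_n)$. Here $h_n=\pi_{a_n}$ at the first occurrence of each vertex, and $h_n=1$ otherwise. So the two random words have the same law, and \eqref{eq:moments} gives (1).
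\end{proof}

From now on assume (2). A moment mixes all pairings and all words together, and our first task is to isolate a single term. We do this by switching identifications in the link function on and off.

\begin{lemma}\label{lem:isolate}
Let $\sigma$ be self-avoiding with $m\ge2$, let $a_0,\ldots,a_{2m-1}\in\cA$, and let $k\ge2^m$. There are $k$-link functions $F_J$, indexed by the sets $J\subset\sigma$ of chords, such that for every regular $w$ to which $k$ is coprime,
\[
\sum_{J\subset\sigma}(-1)^{m-|J|}\mu_{w,F_J}^{(2m)}=\frac{4m}{k^{m+1}}\,T(\sigma;\pi_{a_0},\ldots,\pi_{a_{2m-1}}).
\]
\end{lemma}

\begin{proof}
Put $r_n=\sum_j2^{j-1}(v_n)_j$ and $\alpha_n=(a_n,r_n)$. The $r_n$ are distinct modulo $k$, so $\alpha_0,\ldots,\alpha_{2m-1}$ form a cycle of $2m\ge4$ distinct refined letters. With $\beta_l=(\alpha_{l-1},\alpha_l)$, the $4m$ pairs $\beta_l,\bar\beta_l$ are therefore distinct.

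For each $\{l,l'\}\in J$, let $F_J$ identify $\beta_l$ with $\bar\beta_{l'}$, and $\bar\beta_l$ with $\beta_{l'}$. Let it make no other identifications. Then
\[
K_{F_J}=K_{F_\emptyset}+\sum_{\{l,l'\}\in J}K_{l,l'},
\]
where $K_{l,l'}(b,b')$ is $1$ if $\{b,b'\}$ equals $\{\beta_l,\beta_{l'}\}$ or $\{\bar\beta_l,\bar\beta_{l'}\}$, and is $0$ otherwise.

Write \eqref{eq:moments} as a sum over pairings $\tau$ and values $\omega$ of $W^\tau$, and expand the product of its $m$ factors $K_{F_J}$. The alternating sum over $J$ keeps exactly the terms in which every $K_{l,l'}$ occurs, and each must then occur once. In a nonzero term, $\omega$ is a closed walk which uses every edge of the cycle $\alpha$ exactly once. So $\omega$ is one of the $4m$ rotations and reflections of $\alpha$, and $\tau$ is the corresponding image of $\sigma$. Conversely, each of these gives exactly one term, with product $1$.

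By the symmetry noted after Definition \ref{def:walk}, each of the $4m$ terms has probability $\P(W^\sigma=\alpha)$. The residues $(r_n)$ arise from exactly one point of $(\Z/k\Z)^{m+1}$. By \eqref{eq:product}, this probability is $k^{-m-1}T(\sigma;\pi_{a_0},\ldots,\pi_{a_{2m-1}})$.
\end{proof}

Take $k$ to be a large power of $p$, and recall that $1=\sum_a\pi_a$. We conclude that $T(\sigma;h)$ is the same for $w$ and $w'$ whenever $\sigma$ is self-avoiding, $m\ge2$, and each $h_n$ is $1$ or a coordinate of the profile. Next we express a large family of graph sums in this form.

\begin{defi}
A \textbf{test graph} is a finite directed multigraph $\mathcal D$ on $\{0,\ldots,n\}$, $n\ge1$, with loops allowed and edges labelled by letters, such that:
\begin{enumerate}
\item every node has equal in-degree and out-degree;
\item for $1\le i\le n$ there are at least three edges from $i-1$ to $i$, and at least three from $i$ to $i-1$.
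\end{enumerate}
Its \textbf{graph sum} is
\[
Z(\mathcal D)=\sum_{\substack{\xi\in\Gamma^{n+1}\\ \xi_0=0}}\ \prod_{\substack{\text{edges }i\to j\\ \text{with label }a}}c_a(\xi_i-\xi_j).
\]
\end{defi}

Each term is bounded by $\prod_i|c(\xi_i-\xi_{i-1})|^6$, so the sum converges absolutely by \eqref{eq:basic}.

\begin{lemma}\label{lem:graph}
We have $Z(\mathcal D)=Z'(\mathcal D)$ for every test graph $\mathcal D$.
\end{lemma}

\begin{proof}
Choose an Eulerian circuit $i_1\to i_2\to\cdots\to i_m\to i_1$ with $i_m=0$. For a visit $s\in\{1,\ldots,m\}$, let $s^+$ be the next visit to the same node in cyclic order. Assign the steps $2s-1$ and $2s$ to the visit $s$, and let $\sigma$ consist of the chords $\{2s-1,\,2s^+\}$. Put $h_{2s-1}=1$, and put $h_{2s}=\pi_a$ where $a$ labels the edge of the circuit leaving the visit $s$.

In \eqref{eq:fourier}, the factors $\hat h_{2s-1}$ force $\zeta_{2s-1}=\zeta_{2s}$. Together with the chords, this forces $\zeta$ to take a single value $\xi_i$ on all the steps belonging to the node $i$. So the right side of \eqref{eq:fourier} is $Z(\mathcal D)$. To justify the formula, apply it with $P_{a,r}$ in place of $\pi_a$, and use $|\hat P_{a,r}|\le|c_a|$ and dominated convergence. Thus $Z(\mathcal D)=T(\sigma;h)$.

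It remains to check that $\sigma$ is self-avoiding. Each node is visited at least three times, so $s$, $s^+$ and $s^{++}$ are distinct. The steps
\[
2s-1,\qquad 2s^+-1,\qquad 2s^+,\qquad 2s^{++}
\]
then occur in this cyclic order, so the chords of $s$ and $s^+$ cross. Hence all the chords of one node are connected by crossings.

Suppose that a proper nonempty arc of steps is a union of chords. No chord inside it crosses a chord outside it, so the arc consists of all the steps of a proper nonempty set of nodes. The circuit then passes between this set and its complement exactly twice. But the set separates some $i-1$ from $i$, and these are joined by at least six edges. This is a contradiction.
\end{proof}

\subsection{Reconstruction of the amplitudes}

Let $Y_n$ be the compact space of arrays $(y_{ij})_{0\le i,j\le n}$ of vectors in the closed unit ball of $\C^\cA$ with $y_{ji}=\overline{y_{ij}}$. Tuples $(u_0,\ldots,u_n)$ of unit complex numbers act on $Y_n$ by $y_{ij}\mapsto u_i\overline{u_j}y_{ij}$. For $\xi\in\Gamma^{n+1}$, let $[\xi]$ be the orbit of the array $(c(\xi_i-\xi_j))_{i,j}$. Define a finite measure on the compact orbit space by
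\[
\Lambda_n=\sum_{\xi:\,\xi_0=0}\ \prod_{i=1}^n|c(\xi_i-\xi_{i-1})|^6\ \delta_{[\xi]} .
\]

\begin{lemma}\label{lem:measure}
We have $\Lambda_n=\Lambda'_n$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Polynomials in the coordinates $(y_{ij})_a$ form an algebra closed under conjugation, which is dense in $C(Y_n)$ by Stone--Weierstrass. A monomial corresponds to a labelled directed multigraph. Averaging over the phases fixes it if all in-degrees equal out-degrees, and kills it otherwise. So the balanced monomials span a dense subspace of the continuous functions on the orbit space. Since $|c(\gamma)|^2=\sum_ac_a(\gamma)c_a(-\gamma)$, the integral of a balanced monomial against $\Lambda_n$ is a finite sum of graph sums of test graphs. Now apply Lemma \ref{lem:graph}.
\end{proof}

The symmetric set $B$ generates the countable group $\Gamma$. So there is a sequence $\xi_0=0,\xi_1,\xi_2,\ldots$ which visits every element of $\Gamma$ and has all its increments in $B$. For each $n$, the orbit $[\xi_0,\ldots,\xi_n]$ is an atom of $\Lambda_n$, and hence of $\Lambda'_n$. Thus there are $\xi'_0=0,\xi'_1,\ldots,\xi'_n\in\Gamma'$ and phases $u_0=1,u_1,\ldots,u_n$ with
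\begin{equation}\label{eq:walks}
c'(\xi'_i-\xi'_j)=u_i\overline{u_j}\,c(\xi_i-\xi_j)
\end{equation}
for $0\le i,j\le n$.

For each $n$ there are only finitely many such solutions. Indeed, $|c'(\xi'_i-\xi'_{i-1})|$ is a prescribed positive number, which by \eqref{eq:basic} leaves finitely many increments, and these determine the phases. A solution for $n+1$ restricts to a solution for $n$. By K\"onig's lemma, there are infinite sequences satisfying \eqref{eq:walks} for all $i$ and $j$.

Summing the coordinates of \eqref{eq:walks} and using \eqref{eq:basic} gives
\[
\one[\xi'_i=\xi'_j]=u_i\overline{u_j}\,\one[\xi_i=\xi_j].
\]
Hence $\phi(\xi_i)=\xi'_i$ and $u(\xi_i)=u_i$ are well defined on $\Gamma$, the map $\phi$ is injective, and \eqref{eq:switch} holds.

To see that $\phi$ is onto, compare the total masses of $\Lambda_1$ and $\Lambda'_1$. For every $\gamma\in\Gamma$,
\[
\sum_{\delta\in\Gamma}|c'(\phi(\delta)-\phi(\gamma))|^6=\sum_{\delta\in\Gamma}|c(\delta)|^6=\sum_{\delta'\in\Gamma'}|c'(\delta'-\phi(\gamma))|^6 .
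\]
So the image of $\phi$ contains $\phi(\gamma)+B'$. As $B'$ is symmetric and generates $\Gamma'$, the image is all of $\Gamma'$. This proves (3), and with it Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:rigid}}

Let $(\phi,u)$ satisfy \eqref{eq:switch}, with $\phi(0)=0$ and $u(0)=1$. It is enough to arrange that $\phi$ is additive. For then \eqref{eq:switch} shows that $u(\gamma+\beta)\overline{u(\gamma)}$ does not depend on $\gamma$ when $\beta\in B$. It therefore equals $u(\beta)$, and since $B$ generates $\Gamma$, the function $u$ is a character.

Case 1: $\Gamma$ is torsion-free. We use the following result of L\"oh \cite[Theorem 1.3 and Corollary 1.4]{Loh}. If two finitely generated abelian groups have isomorphic Cayley graphs with respect to finite generating sets, then their torsion subgroups have the same size, and every such graph isomorphism induces an affine isomorphism between the quotients by torsion.

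For $\epsilon>0$, the set $B_\epsilon=\{\gamma:|c(\gamma)|\ge\epsilon\}$ is finite and symmetric. By \eqref{eq:switch}, $\gamma-\delta\in B_\epsilon$ if and only if $\phi(\gamma)-\phi(\delta)\in B'_\epsilon$. So $\phi$ restricts to an isomorphism between the Cayley graphs of $\langle B_\epsilon\rangle$ and $\langle B'_\epsilon\rangle$. By L\"oh's result, both groups are torsion-free and $\phi$ is additive on $\langle B_\epsilon\rangle$. These subgroups increase to $\Gamma$ as $\epsilon\to0$.

Case 2: $\Gamma$ has prime order $q$. We use the standard Sylow argument for circulant structures. Let $\mathcal G$ be the group of permutations of $\Gamma$ which occur in switching equivalences of $w$ with itself. Let $\mathcal T$ and $\mathcal T'$ be the translation groups of $\Gamma$ and $\Gamma'$. Both $\mathcal T$ and $\phi^{-1}\mathcal T'\phi$ are subgroups of $\mathcal G$ of order $q$. Since $q^2\nmid q!$, they are Sylow subgroups, and so are conjugate in $\mathcal G$. After composing $\phi$ with an element of $\mathcal G$ and normalizing again, we have $\phi\mathcal T\phi^{-1}=\mathcal T'$. Then $\phi(\gamma+\delta)-\phi(\delta)$ does not depend on $\delta$, so $\phi$ is additive.

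Finally, consider the two patterns of period nine. Both have $a$ at all positions $n\equiv1$ and $b$ at all positions $n\equiv2\pmod3$. At the positions $0,3,6$, the first reads $a,b,c$ and the second reads $a,c,b$. Identify $\Gamma=\Gamma'=\frac19\Z/\Z$ with $\Z/9\Z$.

If $3\mid s$, the amplitude at $s$ depends only on the letter counts in each class modulo $3$, so $c'(s)=c(s)$. If $3\nmid s$, the classes $1$ and $2$ contribute nothing. Listing the coordinates in alphabetical order, we then have
\[
c(s)=\tfrac19\big(1,\,e(-s/3),\,e(s/3)\big),\qquad c'(s)=\tfrac19\big(1,\,e(s/3),\,e(-s/3)\big).
\]
Define $\phi(3j+r)=3j-r$ for $r\in\{-1,0,1\}$. If $\gamma\equiv\delta\pmod3$, then $\phi(\gamma)-\phi(\delta)=\gamma-\delta$. Otherwise $\phi(\gamma)-\phi(\delta)\equiv-(\gamma-\delta)\pmod3$. In both cases \eqref{eq:switch} holds with $u=1$.

An affine equivalence, followed by a renaming, would identify $w'_n$ with a renaming of $w_{\lambda n+n_0}$ for some unit $\lambda$ modulo $9$. The letter $c$ is the only one which occurs once per period. So the renaming fixes it, and $3\mid n_0$. If $\lambda\equiv1\pmod3$, the renaming must be trivial, and the cyclic order of the positions $0,3,6$ is preserved. If $\lambda\equiv-1\pmod3$, the renaming must exchange $a$ and $b$, and that cyclic order is reversed. Either way the positions $0,3,6$ read a cyclic shift of $a,b,c$, and never $a,c,b$. This completes the proof of Theorem \ref{thm:rigid}. \qed

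\begin{remark}
Theorem \ref{thm:main} uses a family of link functions. For the single ensemble of Definition \ref{def:basic}, switching equivalence is sufficient for equality of the limits, and by Theorem \ref{thm:sixth} it is necessary when the frequencies agree and one pattern has no nonzero Bragg peak. We do not have a classification for this one ensemble in general.
\end{remark}

\begin{remark}
We have not determined all the periods for which switching equivalence implies affine equivalence. Nor does our converse cover patterns whose group $\Gamma$ has torsion of every prime order, since no $k>1$ is coprime to such a pattern.
\end{remark}

\end{document}
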